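# Beyond Distances: Quantifying What $t$-wise Statistics Reveal about Data Inferability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji et al. gave distance-based and cosine-based conditions for users to be Top-$K$ inferable and proposed them as a benchmark for inference systems. We determine how accurate such benchmarks can be. The database has $n$ users with binary features and is known to the inference model. A benchmark may use the number of features shared by each group of at most $t$ users; distances and cosines correspond to $t=2$.

First, let target bits be flipped with a fixed probability other than $0$, $1/2$ or $1$. Then $t=\Theta(\log\log n)$ is necessary and sufficient to decide, for all $K$, whether every target is inferred with high probability.

Next, let targets be random samples of the users' features. For fixed $0<\delta'<\delta<1$ and $2\le t\le (n/K)^{o(1)}$, the best benchmark certifies a fraction $\delta'$ at a sampling rate that is, in the worst case,
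$$(1+o(1))\,\frac{\ln (n/K)}{\kappa_t\,\ln\frac{1-\delta'}{1-\delta}}$$
times the rate at which a fraction $\delta$ is inferable. Here $\kappa_t$ solves an extremal problem for polynomials, with $\kappa_2=1$ and $\kappa_t\sim2\ln t$.

Finally, for fixed $t$ and $K=1$, a logarithmic loss persists even when all features are symmetric.

## I. Introduction

Traffic attribution, linkage attacks and de-anonymization all match a noisy or partial record against the profiles of known users. Ji et al. [1] formalized the limits of these systems as Feature-based Data Inferability (FDI). They derived sufficient conditions for a fraction $\delta$ of the targets to be placed in candidate lists of size $K$, and suggested comparing real systems with the resulting numbers.

Their conditions compare two users at a time. This raises two questions. How close to the true inferability can any pairwise condition come? How much is gained by examining three, four, or $t$ users at a time? We answer both by comparing databases that agree on every group of $t$ users. Throughout, features are binary and the inference model knows the training database. Our contributions are as follows.

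- We first study the naive model of [1] at any fixed nontrivial noise level. No constant $t$ distinguishes a database in which almost everyone is inferable from one in which almost nobody is. To decide, for all $K$, whether all targets are inferred with high probability, the required order is $\Theta(\log\log n)$.

- We then study sampled targets. Our main result, Theorem 3, gives the loss in sampling rate of the best order-$t$ condition, including its leading constant, for $2\le t\le(n/K)^{o(1)}$. It allows a fixed slack in the inferred fraction. As $n/K\to\infty$, the loss is bounded if and only if $t\ge (n/K)^{\Omega(1)}$.

- For fixed $t$ and $K=1$, we show that a loss of $\Omega(\log n)$ persists on databases whose features are all symmetric. Learned feature weights that ignore labels therefore do not remove it.

Section II formalizes the problem, and Section III contains the results and proofs. Section IV discusses their scope, Section V reviews related work, and Section VI concludes.

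## II. Problem Formalization

### A. Motivation Example

Let the users be the $n=2^b$ points of $\mathbb F_2^b$. In the database $U'$, the features are the $2(n-1)$ affine hyperplanes. In the database $U$, everybody holds $n/2-1$ common features, and each user has $n/2$ private features.

In both databases each user has $n-1$ features and any two users share $n/2-1$. Hence all distances and cosine similarities coincide. Now reveal $j$ random features of a user. In $U$ they identify the user with probability at least $1-2^{-j}$. In $U'$ they leave at least $n/2^j$ equally likely candidates. A valid pairwise condition must treat $U$ as it treats $U'$, so it asks for about $\log n$ times too much data.

### B. Problem Formalization and Models

A *database* $U$ has users $[n]$ and $N$ binary features. Feature $f$ is held by a set $S_f\subseteq[n]$, and these sets may repeat. For $J\subseteq[n]$, put
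$$a_U(J)=|\{f:J\subseteq S_f\}|.$$

**Definition II.1.** Two databases are *$t$-equivalent*, written $U\equiv_tU'$, if $a_U(J)=a_{U'}(J)$ whenever $|J|\le t$. A condition has *order $t$* if it depends on the database only through these counts.

By inclusion–exclusion, $t$-equivalence means that any $t$ rows of the two feature matrices agree up to a permutation of the columns. Theorem 1 of [1] is a condition of order 2. So are its $\ell_\wp$-distance and cosine conditions when applied to unweighted binary features in the models below.

Each user $u$ independently generates one target, with law $P_u$, in one of two ways.

- *Naive model.* Each bit of $u$ is independently preserved with probability $p$ and flipped otherwise. Here $p\in(0,1)\setminus\{1/2\}$ is fixed.
- *Sampling model.* Each feature held by $u$ is independently kept with probability $1-e^{-\lambda}$. We call $\lambda>0$ the *rate*.

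The second is how targets are generated in the evaluation of [1]. That evaluation also samples the training data, which we keep complete.

An *inference model* $\mathcal M$ knows $U$ and the noise parameter. It maps one target, possibly at random, to a list of at most $K$ users. Define
$$I_K(U)=\max_{\mathcal M}\frac1n\sum_uP_u(u\in\mathcal M),\qquad \mathrm{miss}_K(U)=n\,(1-I_K(U)).$$
We call $U$ *$(\delta,K)$-inferable* if $I_K(U)\ge\delta$. By independence, all $n$ targets can be inferred with probability tending to one if and only if $\mathrm{miss}_K(U)\to0$.

**Definition II.2.** Let $0<\delta'<\delta<1$. The *gap* $G_t=G_t(n,K;\delta,\delta')$ is the infimum of the numbers $g>0$ with the following property. Whenever $U\equiv_tU'$ have $n$ users and $U$ is $(\delta,K)$-inferable at rate $\lambda$, the database $U'$ is $(\delta',K)$-inferable at rate $g\lambda$.

The strongest valid order-$t$ condition certifies $U$ exactly when every $U'\equiv_tU$ is inferable. Thus $G_t$ is the worst-case loss of the best order-$t$ condition.

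## III. Gap Quantification

### A. Preliminary

For even $r\ge4$, let $A_0$ be the database on $r$ users with one feature for each even subset of $[r]$. Let $A_1$ have one feature for each odd subset. Then $A_0\equiv_{r-1}A_1$. In the naive model, consider the Hellinger transform
$$H(A)=\sum_y\prod_{u=1}^rP_u(y)^{1/r}\le1 .$$
It governs the error of excluding one hypothesis out of $r$ [14]. We show that it separates $A_0$ from $A_1$ for every $p$.

**Lemma 1.** There is a constant $c_1=c_1(p)$ such that:

1. $|\ln H(A_0)-\ln H(A_1)|\ge e^{-c_1r}$.
2. If every feature of $A\in\{A_0,A_1\}$ is repeated $b$ times, the resulting laws satisfy
$$H(A)^b\,e^{-c_1\sqrt{rb2^r}}\le\sum_y\min_uP_u(y)\le H(A)^b.$$

*Proof.* Put $\omega=\frac12\left|\ln\frac p{1-p}\right|$ and $z_j=2j/r-1$. A feature with $j$ holders contributes the factor $2\sqrt{p(1-p)}\cosh(\omega z_j)$ to $H$. Recall that $\cosh(\omega z)=\prod_{k\ge0}(1+z^2/y_k^2)$, where $y_k=(k+\frac12)\pi/\omega$. Hence
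$$\ln\frac{H(A_0)}{H(A_1)}=\sum_{k\ge0}\Phi(y_k),\qquad \Phi(y)=\sum_{j=0}^r(-1)^j\binom rj\ln\Big(1+\frac{z_j^2}{y^2}\Big).$$
By partial fractions and the symmetry of the $z_j$ about $z_{r/2}=0$,
$$\Phi'(y)=2\,\mathrm{Im}\sum_j\frac{(-1)^j\binom rj}{z_j-iy}
=2\,\mathrm{Im}\frac{r!\,(2/r)^r}{\prod_j(z_j-iy)}
=\frac{(-1)^{r/2}\,2\,r!\,(2/r)^r}{y\prod_{z_j>0}(z_j^2+y^2)} .$$
Since $\Phi(\infty)=0$, all the $\Phi(y_k)$ have the same sign. The absolute value of their sum is therefore at least
$$\int_{y_0}^{y_0+1}|\Phi'|\ge2\,(2/e)^r(y_0+2)^{-r-1}.$$
This proves (1).

The upper bound in (2) holds because a minimum is at most a geometric mean. For the lower bound, use the product law $H(A)^{-b}\prod_uP_u^{1/r}$ and set $\xi_u=\ln P_u-\frac1r\sum_w\ln P_w$. Then
$$\sum_y\min_uP_u(y)=H(A)^b\,\mathrm E\,e^{\min_u\xi_u}.$$
The $\xi_u$ sum to zero and are identically distributed, so they have mean zero. Each is a sum of $b2^{r-1}$ independent terms bounded in absolute value by $2\omega$. Thus
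$$\mathrm E\min_u\xi_u\ge-\Big(\sum_u\mathrm E\,\xi_u^2\Big)^{1/2}\ge-2\omega\sqrt{rb2^r},$$
and Jensen's inequality finishes the proof. ∎

### B. Warmup: Naive Quantification

We first show that a sufficiently high order determines inferability.

**Lemma 2.** In the naive model, if $t\ge2$ and $U\equiv_tU'$, then for every $K$,
$$|I_K(U)-I_K(U')|\le n\exp\big(-2^{t-3}(1-2p)^2\big).$$

*Proof.* Let $\sigma(S)$ be the number of features of $U$ with holder set $S$, minus the same number for $U'$. Call a function on subsets of $[n]$ *$j$-null* if it sums to zero on every family defined by fixing the membership of at most $j$ users. Then $\sigma$ is $t$-null.

A nonzero $j$-null function is positive on at least $2^j$ sets and negative on at least $2^j$ sets. This is the null-design bound of Frankl and Pach [8]. It is clear for $j=0$. For $j\ge1$, split according to a user on which two sets of the support differ. Both halves are nonzero and $(j-1)$-null, so induction applies.

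Write $U=(U_0,B)$ and $U'=(U_0,B')$, where the columns of $B$ and $B'$ are the positive and negative parts of $\sigma$. For any users $u,w$, the restriction of $\sigma$ to $\{S:u\in S,\ w\notin S\}$ is $(t-2)$-null. Hence the rows of $u$ and $w$ are either equal in both $B$ and $B'$, or at distance at least $2^{t-2}$ in both.

So $B$ and $B'$ partition the users into the same classes of equal rows. By the Bhattacharyya and union bounds, the $B'$-part of a target reveals its class except with probability
$$n\big(2\sqrt{p(1-p)}\big)^{2^{t-2}}\le n\exp\big(-2^{t-3}(1-2p)^2\big).$$
A model for $U'$ can estimate the class, simulate the $B$-part, and run the best model for $U$. The reverse direction is symmetric. ∎

For the task of inferring all targets, this order is optimal up to a constant factor.

**Theorem 1.** Consider the naive model.

1. If $t\ge\log_2\frac{24\ln n}{(1-2p)^2}$ and $U\equiv_tU'$, then $|\mathrm{miss}_K(U)-\mathrm{miss}_K(U')|\le1/n$ for every $K$.
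2. For all large $n$ there are $t=\Theta_p(\log\log n)$ and $U\equiv_tU'$ such that, with $K=t$, we have $\mathrm{miss}_K(U)\to0$ and $\mathrm{miss}_K(U')\to\infty$.

*Proof.* Part (1) follows from Lemma 2.

For (2), name the two parity databases $A$ and $A'$ so that $H(A)=e^{-\chi}$ and $H(A')=e^{-\chi+\Delta}$, with $0<\Delta\le\chi=O_p(2^r)$. Let $\ell=(\ln n)^{1/10}$. By Lemma 1, we can choose an even $r=\Theta_p(\log\log n)$ such that $1/\Delta$, $\chi$ and $r2^r$ are all at most $\ell$. Set
$$t=K=r-1,\qquad b=\Big\lceil\frac{\ln n}{\chi-\Delta/2}\Big\rceil .$$
Then $b\Delta\ge\ell^8$ and $\sqrt{rb2^r}=O(\ell^6)$.

Split the users into $\lfloor n/r\rfloor$ groups of size $r$ and at most one smaller group. Give each full group its own $b$ copies of $A$ in $U$, and of $A'$ in $U'$. In both databases, also give each group $n$ features held exactly by its members. Then $U\equiv_tU'$.

In $U$, the group of a target can be found except with probability $e^{-\Omega(n)}$. List its members, omitting the least likely one if the group is full. Lemma 1 gives
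$$\mathrm{miss}_K(U)\le ne^{-b\chi}+o(1)\le e^{-b\Delta/2}+o(1)\to0.$$

In $U'$, every list omits some member of every full group. The miss probabilities in such a group therefore sum to at least $\sum_y\min_uP_u(y)$, where $u$ ranges over the group. By Lemma 1,
$$\mathrm{miss}_K(U')\ge\lfloor n/r\rfloor\,e^{-b(\chi-\Delta)-O(\ell^6)}\ge e^{\ell^8/2-O(\ell^6)}\to\infty.\qquad∎$$

For constant $t$, the difference can affect almost every user.

**Theorem 2.** Fix $p$ and $t\ge2$ in the naive model. There is $\gamma>0$ such that, for all large $n$, there are $U\equiv_tU'$ with $N=O(\log n)$ and
$$I_1(U)\ge1-n^{-\gamma},\qquad I_{\lfloor n^\gamma\rfloor}(U')\le n^{-\gamma}.$$

*Proof.* Fix an even $r>t$. We first find a prior $\pi$ on $[r]$ under which $A_0$ and $A_1$ give different mutual informations between user and target.

Put $\Lambda_u=P_u/P_1$ and $Z=\sum_{u\ge2}\pi_u(\Lambda_u-1)$. For small $\pi_2,\dots,\pi_r$, the mutual information is
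$$\sum_u\pi_u\,\mathrm{KL}(P_u\|P_1)-\sum_{j\ge2}\frac{(-1)^j}{j(j-1)}\,\mathrm E_{P_1}Z^j .$$
The first sum depends only on pairwise distances. If the informations agreed for all $\pi$, the bounded vector $(\Lambda_u)$ would have the same mixed moments, and hence the same law, in both databases. Then $H=\mathrm E_{P_1}\prod_u\Lambda_u^{1/r}$ would agree, contradicting Lemma 1.

Name the databases $A,A'$ so that their informations under $\pi$ are $h>h'$. Let $\epsilon=(h-h')/5$ and $m=\lceil\ln n/(h-2\epsilon)\rceil$. Give each of the $n$ users an independent word in $[r]^m$ drawn from $\pi^m$. Replace each letter by its row of $A$ to obtain $U$, and by its row of $A'$ to obtain $U'$. These databases are always $t$-equivalent.

Let $Q$ denote the law of a target averaged over the random word. In each database, $\ln(P_u/Q)$ is then a sum of $m$ bounded i.i.d. terms, with mean $h$ or $h'$ respectively. Apply Lemma 8(2) of the Appendix to $U$ with $\tau=m(h-\epsilon)$, and Lemma 8(1) to $U'$ with $\tau=m(h'+\epsilon)$. For $K\le e^{\epsilon m}$, Hoeffding's inequality gives
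$$\mathrm E\big[1-I_1(U)+I_K(U')\big]\le e^{-\Omega(m)}+e^{-\epsilon m}+O(Ke^{-2\epsilon m})=n^{-\Omega(1)}.$$
Some choice of words attains this bound. ∎

In particular, no sharpening of the distance condition in [1] can make it both necessary and sufficient.

### C. Sampling Quantification: An Extremal Polynomial

Call a real polynomial $F$ of degree less than $t$ *feasible* if $0\le F(x)\le\ln(1/x)$ on $(0,1]$. Define
$$\kappa_t=\sup\{F(0):F\text{ feasible}\}.$$
Feasible linear polynomials are multiples of $1-x$, so $\kappa_2=1$. Feasible quadratics have the form $\alpha x(1-x)+\beta(1-x)^2$ with $\alpha,\beta\ge0$, so
$$\kappa_3=\min_{0<x<1}\frac{\ln(1/x)}{(1-x)^2}\approx2.455 .$$

Below, $\|\cdot\|$ is the maximum norm on $[0,1]$, $X_M=\{1/M,2/M,\dots,1\}$, $t\geq 2$, and $\epsilon\in(0,1/4)$.

**Lemma 3.** The supremum $\kappa_t$ is attained, $\kappa_t\ge\ln t$, and $\kappa_t\sim2\ln t$ as $t\to\infty$. Every feasible $F$ has $\|F\|=O(\ln t)$.

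Moreover, there are a power of two $M\ge t$ with $\ln M=O_\epsilon(\ln t)$, and rationals $\alpha_x,\beta_x\ge0$ for $x\in X_M$, such that
$$F(0)+\sum_x\alpha_xF(x)=\sum_x\beta_xF(x)\quad\text{whenever }\deg F<t,\tag{1}$$
$$\sum_x\beta_x\ln(1/x)\le(1+\epsilon)\kappa_t.\tag{2}$$

*Proof.* The polynomial $T(x)=\sum_{j=1}^{t-1}(1-x)^j/j$ is feasible, and $T(0)\ge\ln t$.

For a better lower bound, let $j=t-1\ge2$ and $x=\sin^2\theta$. The Fejér kernel $\Psi(x)=\big(\frac{\sin j\theta}{j\sin\theta}\big)^2$ is a polynomial of degree $j-1$ in $x$. It satisfies $\Psi(0)=1$ and $0\le\Psi\le\min\{1,1/(j^2x)\}$. We claim that $2(\ln j)(1-x)\Psi(x)$ is feasible. This is immediate for $x\le1/j^2$. For larger $x$, it follows because $x\ln(1/x)/(1-x)$ is increasing and is at least $2(\ln j)/j^2$ at $x=1/j^2$. Thus $\kappa_t\ge2\ln(t-1)$.

Let $\kappa_{t,M}\ge\kappa_t$ be the optimum when the constraints are imposed only on $X_M$. If $F$ satisfies these constraints and $M>2t^2$, Lemma 8(3) gives $\|F\|\le\ln M+2t^2\|F\|/M$. Hence
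$$\|F\|\le\frac{\ln M}{1-2t^2/M}.$$
Take $M$ to be the least power of two above $4t^2\ln t$. This proves the norm bound, attainment, and the asymptotics. It also gives $\kappa_{t,M}\le(1+\epsilon)\kappa_t$ for all large $t$.

For each of the finitely many remaining $t$, let $M\to\infty$ through powers of two. The constraint sets are nested and compact, and their intersection is the feasible set. Thus $\kappa_{t,M}\to\kappa_t$, and a large enough $M$ works.

Finally, the linear program dual to $\kappa_{t,M}$ minimizes the left side of (2) over $\alpha,\beta\ge0$ satisfying (1). Its constraints are rational, so it has a rational optimal vertex. ∎

The weights $\alpha,\beta$ will give the hard example. For the matching upper bound, we turn the extremal polynomial into a multiplicative approximation of $1-x^\rho$.

**Lemma 4.** There are $\rho=\Theta_\epsilon(1/\ln t)$ and a polynomial $R$ of degree less than $t$ such that
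$$c\,(1-x^\rho)\le R(x)\le1-x^\rho\quad\text{on }[0,1],\qquad\text{where } c=(1-3\epsilon)\rho\kappa_t=\Theta_\epsilon(1).$$

*Proof.* Let $F$ attain $\kappa_t$, and let $B=\Theta(\ln t)$ bound the norm of every feasible polynomial. Put $x_0=\epsilon\kappa_t/(2t^2B)$.

We have $T(x_0)\ge(1-tx_0)\ln t\ge\frac12\ln t$ and $\ln(1/x_0)=O_\epsilon(\ln t)$. The ratio $T(x)/\ln(1/x)$ increases with $x$, since $T$ is an initial part of the positive series for $\ln(1/x)$ in powers of $1-x$. Hence $T(x)\ge\zeta\ln(1/x)$ on $[x_0,1]$ for some $\zeta=\zeta(\epsilon)\in(0,1]$. Set
$$\rho=\epsilon\zeta/B,\qquad R=\rho\,\big((1-2\epsilon)F+\epsilon T\big).$$

The upper bound follows from $R\le(1-\epsilon)\min\{\rho\ln(1/x),\epsilon\}\le1-x^\rho$.

For $x\le x_0$, Lemma 8(3) gives $F(x)\ge(1-\epsilon)\kappa_t$, so $R(x)\ge c$. For $x\ge x_0$,
$$R(x)\ge\epsilon\zeta\rho\ln(1/x)\ge\epsilon\zeta(1-x^\rho)\ge c\,(1-x^\rho).\qquad∎$$

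### D. Sampling Quantification: The Exact Gap

Under user $w$, a target $y$ has likelihood $(e^\lambda-1)^{|y|}e^{-\lambda a_U(\{w\})}$ if $w$ holds all features of $y$, and zero otherwise. Order the users by increasing number of features, breaking ties by index, and denote this order by $\prec$. An optimal model lists the first $K$ consistent users. Equivalent databases have the same order.

Fix $U\equiv_tU'$ and a user $u$. Let each feature of $u$ arrive according to an independent Poisson process of intensity one. The target at rate $s$ consists of the features that have arrived by time $s$. Starting from $C_0=\{w:w\prec u\}$, let $C_s$ be the set of users in $C_0$ who hold all these features. Then $u$ is listed exactly when $|C_s|<K$. Define $C'_s$ likewise in $U'$.

We will use the hypothesis
$$\Pr(|C_\lambda|\ge K)\le e^{-\mu},\qquad\mu>0.\tag{3}$$
Disjoint time intervals are independent, so (3) implies $\Pr(|C_{j\lambda}|\ge K)\le e^{-\mu j}$ for integers $j\ge0$. The same holds if the process starts from a subset of $C_0$.

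**Lemma 5.** With $\rho,c$ as in Lemma 4, $\mathrm E|C'_s|^\rho\le\mathrm E|C_{cs}|^\rho$ for all $s\ge0$.

*Proof.* The process $C_s$ has generator
$$\mathcal L\phi(C)=\sum_{f:\,u\in S_f}\big(\phi(C\cap S_f)-\phi(C)\big),$$
and $C'_s$ has the analogous generator $\mathcal L'$. These operators commute, because intersections commute.

Take $\phi(C)=|C|^\rho$. For nonempty $C$, put $x_f=|C\cap S_f|/|C|$, and define $x'_f$ likewise in $U'$. Summing over the features of $u$,
$$\sum_fx_f^j=|C|^{-j}\sum_{w_1,\dots,w_j\in C}a_U(\{u,w_1,\dots,w_j\}).$$
For $0\le j<t$, this is the same in both databases. Hence
$$\sum_f\big(1-(x'_f)^\rho\big)\ge\sum_fR(x'_f)=\sum_fR(x_f)\ge c\sum_f(1-x_f^\rho).$$
This says that $(\mathcal L'-c\mathcal L)\phi\le0$, which also holds at $C=\emptyset$.

For $\theta\in[0,1]$, the operator $\mathcal L_\theta=\theta\mathcal L'+(1-\theta)c\mathcal L$ is a Markov generator. By commutativity and positivity of its semigroup,
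$$\frac d{d\theta}e^{s\mathcal L_\theta}\phi=s\,e^{s\mathcal L_\theta}(\mathcal L'-c\mathcal L)\phi\le0 .$$
Comparing $\theta=1$ with $\theta=0$ proves the lemma. ∎

Lemma 5 will bring the number of candidates down to $Kt^{O(1)}$. The next lemma removes the remaining factor at constant cost.

**Lemma 6.** Assume (3), and let $\eta\in(0,1)$ and $d\ge0$. Start $C'$ from any subset of $C_0$ of size at most $Kt^d$. With probability at least $1-\eta$, its size is at most $(1+\eta)(K-1)$ after time $O_{\eta,\mu,d}(\lambda)$.

*Proof.* Use rounds of length $s=\lambda\lceil\mu^{-1}\ln(22/\eta)\rceil$. Suppose a round starts from a set of size $m>(1+\eta)(K-1)$. Put
$$x=\max\{(1+\eta)(K-1)/m,\ 1/t\}<1,\qquad j=\lceil1/x\rceil-1.$$
Then $1\le j<t$ and $1/2\le jx<1$.

Let $Y$ and $Y'$ be the fractions of this set that survive a round in $U$ and $U'$. Given users $w_1,\dots,w_i$ all survive in $U$ with probability
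$$\exp\big(-s\,[a_U(\{u\})-a_U(\{u,w_1,\dots,w_i\})]\big).$$
So $Y$ and $Y'$ have the same first $t-1$ moments. By (3), $Y\le x/(1+\eta)$ with probability at least $1-\eta/22$. Therefore
$$\begin{aligned}
\Pr(Y'\le x)&\ge\mathrm E(1-Y')^j-(1-x)^j\\
&\ge\Big(1-\frac x{1+\eta}\Big)^j-(1-x)^j-\frac\eta{22}\\
&\ge\frac{\eta\,jx}{1+\eta}(1-x)^{j-1}-\frac\eta{22}\ \ge\ \frac\eta{4e}-\frac\eta{22}\ \ge\ \frac\eta{22}.
\end{aligned}$$

Call the round successful if $Y'\le x$. After at most $\lceil d\rceil+1$ successes, the size is at most $\max\{(1+\eta)(K-1),K/2\}$. An integer that is at most $K/2$ is at most $K-1$, so the goal is reached. The expected number of rounds is at most $22(\lceil d\rceil+1)/\eta$, and Markov's inequality completes the proof. ∎

We now build the hard example.

**Lemma 7.** For every $n$ there are $U\equiv_tU'$ and a positive integer $D$ such that:

1. In $U$, every user has at least $D$ private features.
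2. If $L=\ln(n/K)>0$ and $\lambda=\frac{(1-2\epsilon)L}{(1+\epsilon)\kappa_tD}$, then at rate $\lambda$,
$$I_K(U')\le O_\epsilon\Big(\frac{\ln t}L\Big)+e^{-\epsilon L}.$$
This holds even if the model sees how often each feature arrived.
3. All users have the same number of features. For fixed $t$ and $\epsilon$, this number is $O(D)$, and $N=O(n^{t+1})$.

*Proof.* Take $M,\alpha,\beta$ from Lemma 3. Let $q$ be the least power of two with $q\ge\max\{n,M\}$, and regard the users as elements of $\mathbb F_q$. For $x\in X_M$, fix a set $E_x\subseteq\mathbb F_q$ of size $xq$.

A *block of type $x$* has one feature $\{u:\psi(u)\in E_x\}$ for each of the $q^t$ polynomials $\psi$ over $\mathbb F_q$ of degree less than $t$. Any $i\le t$ users share exactly $x^iq^t$ features of the block.

Choose $D$ to be $q^t$ times the least common denominator of all $\alpha_x/x$ and $\beta_x/x$. Define the databases as follows.

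- $U$ has $D$ private features per user, and $D\alpha_x/(xq^t)$ blocks of each type $x$.
- $U'$ has $D\beta_x/(xq^t)$ blocks of each type $x$.

For $1\le|J|=i\le t$, equation (1) with $F(x)=x^{i-1}$ gives
$$a_U(J)=D\Big(\mathbf 1_{i=1}+\sum_x\alpha_xx^{i-1}\Big)=D\sum_x\beta_xx^{i-1}=a_{U'}(J).$$
Add features held by nobody to equalize $N$. This proves the equivalence and parts (1) and (3).

For (2), let $P_u$ be the law of the arrival counts in $U'$. Let $Q$ give every feature of type $x$ an independent Poisson count with mean $\lambda x$. Each user holds exactly a fraction $x$ of these features, so the total intensities under $P_u$ and $Q$ agree. Thus, under $P_u$, the variable $W=\ln(P_u/Q)$ is the sum of $\ln(1/x)$ over all arrivals.

The number of type-$x$ arrivals is Poisson with mean $\lambda D\beta_x$. By inequality (2),
$$\mathrm EW\le(1-2\epsilon)L,\qquad \mathrm{Var}\,W=\lambda D\sum_x\beta_x\ln^2(1/x)\le L\ln M.$$
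Now apply Lemma 8(1) with $\tau=(1-\epsilon)L$, together with Chebyshev's inequality. ∎

The last three lemmas give matching bounds.

**Theorem 3.** Fix $0<\delta'<\delta<1$. For all $t\ge2$ and $1\le K\le n$,
$$G_t=O\Big(1+\frac{\ln(n/K)}{\ln t}\Big).$$
If $\ln(n/K)/\ln t\to\infty$, then
$$G_t=(1+o(1))\,\frac{\ln(n/K)}{\kappa_t\,\ln\frac{1-\delta'}{1-\delta}} .$$

*Proof.* Write $L=\ln(n/K)$.

*Upper bound.* Fix $\delta_1\in(\delta',\delta)$ and put $\mu=\ln\frac{1-\delta_1}{1-\delta}$. Choose $\eta\in(0,1)$ with $\delta_1(1-2\eta)/(1+\eta)\ge\delta'$. Implicit constants below depend only on these parameters and $\epsilon$.

Let $U$ be $(\delta,K)$-inferable at rate $\lambda$. By Markov's inequality, at least a fraction $\delta_1$ of the users satisfy (3). Fix such a user and let $j=\lceil\rho L/\mu\rceil$. By Lemma 5,
$$\mathrm E|C'_{j\lambda/c}|^\rho\le\mathrm E|C_{j\lambda}|^\rho\le K^\rho+n^\rho e^{-\mu j}\le2K^\rho .$$
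So with probability at least $1-\eta$, we have $|C'_{j\lambda/c}|\le K(2/\eta)^{1/\rho}\le Kt^{O(1)}$.

Apply Lemma 6. After a further time $O(\lambda)$, the user is among the first $\lfloor(1+\eta)K\rfloor$ consistent users with overall probability at least $1-2\eta$. List a uniformly random $K$-subset of those users, or all of them if there are fewer than $K$. This shows that $U'$ is $(\delta',K)$-inferable. Hence
$$G_t\le\frac jc+O(1)\le\frac L{(1-3\epsilon)\mu\kappa_t}+O(1).$$
This proves the first claim. Taking $\epsilon$ small and $\delta_1$ close to $\delta'$ gives the asymptotic upper bound.

*Lower bound.* Fix $\delta_0\in(0,\delta')$. Set aside $\lceil\delta_0n\rceil$ users, and put the pair from Lemma 7 on the others. In both databases, give each user set aside a very large number of private features and no other features.

Consider the rate
$$\lambda=\frac1D\Big(\ln\frac{1-\delta_0}{1-\delta}+\epsilon\Big).$$
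In $U$, the users of the hard pair contribute at most $(1-\delta_0)e^{-\lambda D}<1-\delta$ to the missed fraction. The users set aside contribute arbitrarily little. So $U$ is $(\delta,K)$-inferable at rate $\lambda$.

By Lemma 7, $I_K(U')\le\delta_0+o(1)<\delta'$ at a rate
$$\lambda'=\frac{(1-2\epsilon)(L-O(1))}{(1+\epsilon)\kappa_tD}.$$
Inferability is monotone in the rate, so $G_t\ge\lambda'/\lambda$. Taking $\epsilon$ small and $\delta_0$ close to $\delta'$ finishes the proof. ∎

For $t=2$ and $K=1$, a union bound already attains this gap. Indeed, under (3), each competitor survives to time $g\lambda$ with probability at most $e^{-\mu g}$. The union-bound method of [1], applied with exact pairwise probabilities, is thus asymptotically optimal among pairwise methods in the worst case.

### E. Discussion: Learned Feature Weights

The general model of [1] allows feature weights learned from the training data. In the motivation example, weighting by rarity would expose the private features. This remedy fails in general.

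Call a database *symmetric* if its automorphisms act transitively on its features. Any weighting rule that is invariant under relabeling gives all features of such a database the same weight. Multiplying by these weights only rescales the feature vectors.

**Corollary 1.** Fix $t\ge2$ and $0<\delta'<\delta<1$. For infinitely many $n$, there are symmetric $U\equiv_tU'$ and a rate $\lambda$ such that $U$ is $(\delta,1)$-inferable at rate $\lambda$, while $U'$ needs rate $\Omega(\lambda\log n)$ to be $(\delta',1)$-inferable.

*Proof.* Take the pair from Lemma 7 with $\epsilon=1/8$, with $n_0$ users, $N_0$ features, and $k=O(D)$ features per user. Note that $N_0\ge n_0D$.

Transform each database as follows. The new users are the pairs $(i,u)\in[N_0]\times[n_0]$, so $n=O(n_0^{t+2})$. Call $i$ the group of the user. Each permutation $\sigma$ of $[N_0]$ gives a feature held by $\{(i,u):u\in S_{\sigma(i)}\}$. Permuting the groups acts transitively on these features.

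Suppose a set of at most $t$ new users meets $d$ groups, in the sets $J_1,\dots,J_d$. Its count is $(N_0-d)!$ times the number of tuples of distinct features $f_1,\dots,f_d$ with $J_l\subseteq S_{f_l}$. By inclusion–exclusion over coincidences among the $f_l$, this is a fixed polynomial in the old counts of unions of the $J_l$. So $t$-equivalence is preserved.

All new users have equally many features, so we may measure the rate by the expected number $s$ of arrivals. In the new $U$, each arrival eliminates the rest of the target's group with probability at least $D/k=\Omega(1)$. It spares a given user of another group with probability at most $k/(N_0-1)=O(1/n_0)$. Thus $t+3$ arrivals eliminate all other groups with probability $1-o(1)$, and $s=O(1)$ suffices.

In the new $U'$, reveal the group $i$ to the model. Given $\sigma(i)$, the rest of an arriving permutation is independent of $u$. The problem therefore reduces to the old $U'$ with the same $s$. By Lemma 7, it requires $s=\Omega(\log n_0)=\Omega(\log n)$. ∎

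## IV. Discussion

### A. Theory versus Practice

A valid condition of bounded order certifies that an attack exists, but it cannot serve as an upper limit on attacks. A system that matches such a benchmark may still use $\Omega(\log(n/K))$ times more data than necessary. Moving from pairs to triples improves the worst-case loss by a factor of about $2.455$. A bounded loss requires groups of polynomial size.

These are worst-case statements, and we make no claim about the datasets evaluated in [1]. The examples behind Theorem 3 have many features and small sampling rates. The theorem concerns the information in the order-$t$ counts, and we do not claim that the best condition is efficiently computable.

### B. Future Work

Three questions remain. First, Theorem 3 does not give the leading constant when $t$ is a fixed power of $n/K$. Second, the example in Theorem 1 uses a growing list size, and the corresponding order for $K=1$ is not determined here. Third, we have not determined the gap when the training data are sampled as well.

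## V. Related Work

*Feature-based inference.* Narayanan and Shmatikov [2] and de Montjoye et al. [3] showed that a few sampled features often identify a person. Cullina, Mittal and Kiyavash [4] found thresholds for aligning randomly generated databases. Ji et al. [1] treat a given database and provide sufficient conditions.

*Approximate inclusion–exclusion.* The closest earlier work is that of Linial and Nisan [5]. They showed that intersections of order about $\sqrt n$ are necessary and sufficient to approximate the probability of a union of $n$ arbitrary events. Theorem 3 concerns events generated by independent sampling, and it measures the error in the sampling rate. For that question, any fixed power of $n$ suffices, and we obtain the sharp loss at all subpolynomial orders.

Kahn, Linial and Samorodnitsky [6] and Amano et al. [7] showed that intersections of logarithmic order determine the solution counts of DNF and bounded-width CNF formulas. Lemma 2 is a noisy analogue of these results and rests on [8].

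*Covering by random sets.* The process $C_s$ is a structured coupon collector, as studied by Aldous [9] and by Falgas-Ravry, Larsson and Markström [10]. The logarithmic order of the gap for $t=2$ and $K=1$ is the familiar coupon-collector factor. To our knowledge, the dependence on $t$ and the constants $\kappa_t$ are new.

*Distances and decoding.* Barg and McGregor [11] and Kougang-Yombi and Hązła [12] bound decoding error through distance distributions. Under Gaussian noise, mutual information is monotone in the pairwise distances, as shown by Aishwarya and Li [13]. Theorem 2 shows that under bit flips, even all labeled statistics of any fixed order do not determine decodability.

**Remark.** Several techniques are borrowed. Lemma 1(2) is a quantitative version of the tilting argument in [14]. The duality between polynomial approximation and moment matching appears in [5] and in estimation lower bounds such as [15]. The interpolation in Lemma 5 is in the style of those for diluted spin systems [16].

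## VI. Conclusion

We quantified how well inferability can be predicted from groups of $t$ users in a known binary database. In the naive model, deciding for all $K$ whether every target can be inferred requires order $\Theta(\log\log n)$. In the sampling model, we determined the loss of the best order-$t$ condition, with its leading constant, for all $t\le(n/K)^{o(1)}$. These limits apply to every refinement of the conditions in [1] that uses only such statistics.

## Appendix: Standard Inequalities

**Lemma 8.**

1. For any law $Q$ and any real $\tau$,
$$I_K(U)\le\frac1n\sum_uP_u\big(\ln(P_u/Q)>\tau\big)+\frac{Ke^\tau}n.$$
2. (Shannon's random coding bound; see [17].) Draw the $n$ rows independently from one distribution, and let $Q$ be the resulting law of a target. Then
$$\mathrm E[1-I_1(U)]\le\Pr\big(\ln(P_u/Q)\le\tau\big)+ne^{-\tau},$$
where the probability is over a random row and its target.
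3. (A. A. Markov; see [18].) A real polynomial $F$ of degree at most $d$ satisfies $\|F'\|\le2d^2\|F\|$ on $[0,1]$.

Part (1) holds because the outcomes with $P_u\le e^\tau Q$ contribute at most $\frac{e^\tau}n\sum_uQ(u\in\mathcal M)\le Ke^\tau/n$.

## References

[1] S. Ji, H. Weng, Y. Wu, et al., "FDI: Quantifying feature-based data inferability," arXiv:1902.00714, 2019.

[2] A. Narayanan and V. Shmatikov, "Robust de-anonymization of large sparse datasets," *IEEE S&P*, 2008.

[3] Y.-A. de Montjoye, C. Hidalgo, M. Verleysen, and V. Blondel, "Unique in the crowd: The privacy bounds of human mobility," *Scientific Reports*, 2013.

[4] D. Cullina, P. Mittal, and N. Kiyavash, "Fundamental limits of database alignment," *IEEE ISIT*, 2018.

[5] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica* 10, 1990.

[6] J. Kahn, N. Linial, and A. Samorodnitsky, "Inclusion-exclusion: Exact and approximate," *Combinatorica* 16, 1996.

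[7] K. Amano, K. Iwama, A. Maruoka, K. Matsuo, and A. Matsuura, "Inclusion-exclusion for $k$-CNF formulas," *Inform. Process. Lett.*, 2003.

[8] P. Frankl and J. Pach, "On the number of sets in a null $t$-design," *European J. Combin.* 4, 1983.

[9] D. Aldous, "Threshold limits for cover times," *J. Theoret. Probab.* 4, 1991.

[10] V. Falgas-Ravry, J. Larsson, and K. Markström, "Speed and concentration of the covering time for structured coupon collectors," arXiv:1601.04455.

[11] A. Barg and A. McGregor, "Distance distribution of binary codes and the error probability of decoding," arXiv:cs/0407011.

[12] D. Kougang-Yombi and J. Hązła, "Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance," arXiv:2604.02994.

[13] G. Aishwarya and D. Li, "The Kneser–Poulsen phenomena for entropy," arXiv:2409.03664.

[14] H. K. Mishra, M. Nussbaum, and M. M. Wilde, "On the optimal error exponents for classical and quantum antidistinguishability," arXiv:2309.03723.

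[15] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inform. Theory*, 2016.

[16] S. Franz and M. Leone, "Replica bounds for optimization problems and diluted spin systems," *J. Stat. Phys.*, 2003.

[17] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inform. Theory*, 2010.

[18] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.
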